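# A Short Proof of the Limit Theorem for Random Search on a Diffusion Path

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Calvin and Glynn on the error in approximating the minimum of a one-dimensional diffusion from independent random observations. The diffusion has Lipschitz coefficients and a non-vanishing diffusion coefficient. We obtain the limiting distribution and mean of the normalized error given the minimum, its location and the terminal value, provided the sampling density is continuous and positive at that location. The unconditional limiting distribution follows for every sampling density that is continuous almost everywhere. The proof rests on a change of measure at a hitting time and one bounded martingale, and it uses neither Bessel processes nor weak convergence of processes.

*Key words and phrases.* Global optimization, random search, diffusion processes, occupation times.

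## 1 Introduction

This paper concerns the error made when the minimum of a diffusion over the unit interval is estimated by the smallest of $n$ values observed at independent random times. Calvin and Glynn [1, Theorem 9] found the limiting distribution of $\sqrt n$ times this error, and the limit of its conditional mean. Our aim is to prove all the assertions of their theorem by a more direct argument.

The proof in [1] starts from Fitzsimmons' decomposition of the path at its minimum [5]. It shows that the rescaled path converges to a two-sided Bessel process, through convergence of transition densities and entrance laws together with a tightness estimate. It then shows that the observation times converge to a Poisson process, and computes the minimum of the sampled Bessel process using Williams' time reversal [13]. Two more lemmas exclude observations outside the rescaled window. Thøstesen [12] has since proved stable convergence to the Bessel process under weaker assumptions on the coefficients. That result gives no moment bounds, and his Remark 9 points out that passing to an extremum over an unbounded set of sampling times is a separate problem.

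We avoid rescaling the path. Given the path, the error exceeds $\varepsilon$ with probability $(1-H)^n$, where $H$ is the sampling measure of the times at which the path is within $\varepsilon$ of its minimum $y$. Each side of the path, read toward the minimizer, is a first passage to $y$ with prescribed duration, and it contributes nothing to $H$ until it reaches $y+\varepsilon$. The main observation is that the remaining piece has a bounded density, close to 1 with high probability, relative to the *unconditioned* diffusion started at $y+\varepsilon$. For that diffusion, optional stopping gives one two-sided inequality, which yields both the limit law and the tail bound needed for the mean.

Several of the ingredients are known. Conditioning on the path is one of the viewpoints in Calvin and Glynn's study of Brownian motion [2]. Pitman and Tang [9] use occupation densities and the Ray–Knight theorem to describe the lowest values of a random walk embedded in Brownian motion. The hyperbolic secant below is, in the Brownian case, the transform found by Ciesielski and Taylor [3], and the martingale that produces it is of the usual Feynman–Kac type; see Pitman and Yor [11]. Our contribution is to reduce the conditioned problem, including the convergence of means, to this martingale.

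Section 2 lists the standard facts that we quote. Section 3 gives the change of measure. It also includes a short derivation of Fitzsimmons' decomposition, which [1] quotes without proof. The limit theorem is stated and proved in Section 4.

## 2 Notation and Background

Under $P_x$, let $X$ be the diffusion on $\mathbb R$ started at $x$ with generator
$$
\mathcal A=\tfrac12\sigma^2(x)\frac{d^2}{dx^2}+b(x)\frac{d}{dx}.
$$
As in [1], $b$ and $\sigma$ are Lipschitz, hence of linear growth, and $\sigma$ has no zeros. We take $\sigma>0$. Let $S$ be a scale function, so that $S'=\exp(-\int 2b/\sigma^2)$, and let $m=2/(\sigma^2S')$ be the speed density. Write $(\mathcal F_s)$ for the natural filtration and $\tau_y$ for the first hitting time of $y$, which may be infinite.

We use the following facts.

**(F1)** Under $\int m(x)P_x\,dx$, the paths $(X(u))_{0\le u\le r}$ and $(X(r-u))_{0\le u\le r}$ have the same law. This expresses the symmetry of the transition density with respect to $m$ [6, Section 4.11].

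**(F2)** For $x>y$, we have $P_x(\tau_y\in ds)=f(s;x,y)\,ds$ on $(0,\infty)$, where $f(\cdot\,;x,y)$ is positive and continuous and tends to 0 at 0. See [6, Section 4.11] and, for much stronger statements, [7, 14]. We put $f(s;x,y)=0$ for $-\infty\le s\le0$.

**(F3)** For $x>y$, we have $E_xe^{-\tau_y}=\psi(x)/\psi(y)$, where $\psi$ is a positive decreasing $C^2$ solution of $\mathcal A\psi=\psi$ [6, Section 4.6].

**(F4)** $E_x\max_{s\le1}|X(s)|^4<\infty$ [8, Problem 5.3.15].

For $y<a<x$, the strong Markov property at $\tau_a$ gives the convolution identity
$$
f(l;x,y)=E_x f(l-\tau_a;a,y)=E_a f(l-\tau_y;x,a). \tag{1}
$$
It holds for every $l$ because all three terms are continuous. By (F3) and Markov's inequality, for each $y$ and $\delta>0$ there is a constant $C_{y,\delta}$ such that
$$
P_{y+\varepsilon}(\tau_y>\delta)\le\frac{1-\psi(y+\varepsilon)/\psi(y)}{1-e^{-\delta}}\le C_{y,\delta}\,\varepsilon,\qquad \varepsilon>0. \tag{2}
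$$

Let $M_l$ be the minimum of $X$ on $[0,l]$ and $T_l$ the first time it is attained. Their joint law with $X(l)$ is due to Csáki, Földes and Salminen [4] and to Fitzsimmons [5].

**Theorem 1** *Under $P_x$, the law of $(M_l,T_l,X(l))$ is*
$$
f(t;x,y)\,f(l-t;z,y)\,S(dy)\,dt\,m(z)\,dz,\qquad y<\min(x,z),\quad 0<t<l.
$$

We write $M=M_1$ and $T=T_1$, and let $g_{x_0}(y,t)$ be the density of $(M,T)$ under $P_{x_0}$.

## 3 Path Decomposition

A *descent* from $x$ to $y<x$ is a continuous path of finite duration that starts at $x$ and ends on first reaching $y$. On $\{\tau_y<\infty\}$, let $X^y$ denote the descent $(X(s))_{0\le s\le\tau_y}$. The next lemma constructs its law given $\tau_y=l$, for every $l$, in the form that we need. We write $K[F]$ for the integral of $F$ against a law $K$.

**Lemma 2** *For $x>y$ and $l>0$ there is a probability law $K=K^{x,l,y}$ on descents from $x$ to $y$ of duration $l$ with the following properties. For any $a\in(y,x)$, let $X'$ and $X''$ be the parts of the path before and after $\tau_a$. Then for measurable $F\ge0$,*
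$$
f(l;x,y)\,K[F(X')]=E_x\big[F(X^a)\,f(l-\tau_a;a,y)\big], \tag{3}
$$
$$
f(l;x,y)\,K[F(X'')]=E_a\big[F(X^y)\,f(l-\tau_y;x,a)\big]. \tag{4}
$$
*For $s<l$ and $A\in\mathcal F_s$,*
$$
f(l;x,y)\,K(A)=E_x\big[f(l-s;X(s),y);\,A,\ \tau_y>s\big]. \tag{5}
$$
*If $l\le1$, then $K[\max|X|^4]<\infty$.*

**Proof:** Disintegrate the $P_x$-law of $X^y$ by duration as $\int_0^\infty\nu_{x,y}^l\,dl$, where $\nu^l_{x,y}$ has mass $f(l;x,y)$. Let $\mu\oplus\mu'$ be the image of $\mu\times\mu'$ under concatenation of paths. By the strong Markov property,
$$
\nu^l_{x,y}=\int_0^l\nu_{x,a}^{\,l-u}\oplus\nu_{a,y}^{\,u}\,du \tag{6}
$$
for almost every $l$. The right side is defined for every $l$ and has mass $f(l;x,y)$ by (1). It does not depend on $a$: by (6), two levels $a<c$ both give the triple convolution of $\nu_{x,c}$, $\nu_{c,a}$ and $\nu_{a,y}$. Define $f(l;x,y)K$ to be this right side. Its two marginals are (3) and (4).

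Apply (3) to the event $A\cap\{\tau_a>s\}$. The Markov property at $s$ and (1) give
$$
f(l;x,y)\,K(A,\ \tau_a>s)=E_x\big[f(l-s;X(s),y);\,A,\ \tau_a>s\big],
$$
and (5) follows as $a\downarrow y$. Finally, for fixed $a$ the weights in (3) and (4) are bounded and vanish on descents longer than $l$. The moment bound therefore follows from (F4). ∎

Formula (5) determines $K^{x,l,y}$ and shows that it is measurable in its parameters. It also identifies it with the law of the same name in [1] and [5, (5.9)].

For $y<\min(x_0,x_1)$ and $0<t<1$, let $P_{x_0,x_1,y,t}$ be the law on $C[0,1]$ under which
$$
(X(s))_{0\le s\le t}\quad\text{and}\quad (X(1-s))_{0\le s\le 1-t}
$$
are independent, with laws $K^{x_0,t,y}$ and $K^{x_1,1-t,y}$. These are the conditional laws used in [1]. The following result is due to Fitzsimmons [5]; see also Pitman and Yor [10].

**Theorem 3** *The laws $P_{x_0,x_1,y,t}$ form a regular version of $P_{x_0}(\,\cdot\mid M=y,\ T=t,\ X(1)=x_1)$.*

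**Proof:** Let $s,r>0$ with $s+r<1$, and let $A\in\mathcal F_s$ and $B\in\mathcal F_r$. Use the Markov property at $s$ and $1-r$, and apply Theorem 1 to the piece between these times. For $s<t<1-r$ this gives
$$
P_{x_0}\big(X\in A,\ X(1-\cdot)\in B,\ M\in dy,\ T\in dt\big)=I_0\,I_1\,S(dy)\,dt,
$$
where
$$
I_0=E_{x_0}\big[f(t-s;X(s),y);\,A,\ M_s>y\big]=f(t;x_0,y)\,K^{x_0,t,y}(A)
$$
by (5), and
$$
\begin{aligned}
I_1&=\int_y^\infty f(1-r-t;z,y)\,P_z\big(X(r-\cdot)\in B,\ M_r>y\big)\,m(z)\,dz\\
&=\int_y^\infty E_{x_1}\big[f(1-t-r;X(r),y);\,B,\ M_r>y\big]\,m(x_1)\,dx_1\\
&=\int_y^\infty f(1-t;x_1,y)\,K^{x_1,1-t,y}(B)\,m(x_1)\,dx_1
\end{aligned}
$$
by (F1) and (5). Hence $P_{x_0}$ agrees with the mixture of the $P_{x_0,x_1,y,t}$ over the law in Theorem 1 on all events
$$
\{X\in A,\ X(1-\cdot)\in B,\ (M,T)\in G\},\qquad G\subset\mathbb R\times(s,1-r)\text{ Borel}.
$$
As $s$ and $r$ vary, these events form a $\pi$-system. They determine $(M,T)$ and the path on both sides of $T$, so they generate the Borel subsets of $\{0<T<1\}$. That set carries both measures, which are therefore equal. Since $P_{x_0,x_1,y,t}$ is carried by $\{M=y,\ T=t,\ X(1)=x_1\}$, the result follows. ∎

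## 4 Approximation of the Minimum

Let $t_1,t_2,\dots$ be independent of each other and of $X$, with density $h$ on $[0,1]$. We keep the same symbols for the laws extended to include these times. The error after $n$ observations is
$$
\Delta_n=\min_{1\le i\le n}X(t_i)-M.
$$
Let $\Delta$ have distribution function $\tanh^2(\sqrt2\,z)$, $z\ge0$. The following is Theorem 9 of [1], with smoothness of $h$ relaxed to continuity.

**Theorem 4** *(a) Let $y<\min(x_0,x_1)$ and $0<t<1$, and suppose that $h$ is continuous and positive at $t$. Then under $P_{x_0,x_1,y,t}$, as $n\to\infty$,*
$$
\frac{\sqrt{n\,h(t)}}{\sigma(y)}\,\Delta_n\xrightarrow{\mathcal D}\Delta \tag{7}
$$
*and*
$$
\sqrt n\,E_{x_0,x_1,y,t}(\Delta_n)\to\frac{\sigma(y)}{\sqrt{2h(t)}}. \tag{8}
$$
*(b) If $h$ is continuous almost everywhere, then for $z\ge0$,*
$$
P_{x_0}(\sqrt n\,\Delta_n\le z)\to\int_{-\infty}^{x_0}\int_0^1\tanh^2\!\Big(\frac{\sqrt{2h(t)}}{\sigma(y)}\,z\Big)\,g_{x_0}(y,t)\,dt\,dy. \tag{9}
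$$
*In particular, if $\sigma$ is constant and $h=1$, then $\sqrt n\,\Delta_n/\sigma\xrightarrow{\mathcal D}\Delta$ under $P_{x_0}$.*

The condition $h(t)>0$ is implicit in [1], since otherwise the left side of (7) is zero. At a continuity point with $h(t)=0$, the proof shows that $\sqrt n\,\Delta_n\to\infty$ in probability, so (8) still holds with limit $+\infty$.

The proof uses two lemmas. In both, $y$ is fixed and the scale function is normalized so that $S(y)=0$ and $S'(y)=1$. For $a>y$, put
$$
V(s)=\frac12\int_0^s(\sigma S')^2(X(u))\,1\{X(u)\le a\}\,du.
$$

**Lemma 5** *For $k\ge0$ and $\delta>0$,*
$$
\operatorname{sech}(kS(a))-P_a(\tau_y>\delta)\ \le\ E_a\big[e^{-k^2V(\tau_y)};\,\tau_y\le\delta\big]\ \le\ \operatorname{sech}(kS(a)).
$$

**Proof:** Let $\phi(x)=\cosh\big(k(S(a)-S(x))^+\big)$. This function is $C^1$ and piecewise $C^2$. Since $\mathcal AS=0$, for $x\ne a$ we have
$$
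\mathcal A\phi(x)=\tfrac12k^2(\sigma S')^2(x)\,1\{x\le a\}\,\phi(x).
$$
By Itô's formula, $\phi(X(s))e^{-k^2V(s)}$ is a local martingale. Under $P_a$ it starts at 1, and up to time $\tau_y$ it lies between 0 and $\phi(y)=\cosh(kS(a))$. Stopping at $\min(\tau_y,\delta)$ gives
$$
0\le 1-\phi(y)\,E_a\big[e^{-k^2V(\tau_y)};\,\tau_y\le\delta\big]\le\phi(y)\,P_a(\tau_y>\delta).
$$
Divide by $\phi(y)$. ∎

We now transfer this estimate to a descent of prescribed duration.

**Lemma 6** *Let $x>y$ and $l>0$, and let $w\ge0$ be integrable on $[0,l]$ and continuous at $l$. Put $\theta=\sqrt{2w(l)}/\sigma(y)$ and*
$$
L_n(\varepsilon)=K^{x,l,y}\Big[\exp\Big(-n\int_0^l w(s)\,1\{X(s)\le y+\varepsilon\}\,ds\Big)\Big].
$$
*Then $L_n(z/\sqrt n)\to\operatorname{sech}(\theta z)$ for each $z>0$. If $\theta>0$, there are constants $C,\kappa>0$ such that*
$$
L_n(\varepsilon)\le C\big(e^{-\kappa\sqrt n\,\varepsilon}+\varepsilon\big)\qquad\text{for all } n\ge1,\ \varepsilon>0. \tag{10}
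$$

**Proof:** Fix $c\in(y,x)$ and let $a=y+\varepsilon<c$. The integrand vanishes before $\tau_a$, so (4) gives
$$
L_n(\varepsilon)=E_a\big[De^{-nJ};\,\tau_y<l\big],
$$
where
$$
D=\frac{f(l-\tau_y;x,a)}{f(l;x,y)},\qquad J=\int_0^{\tau_y}w(l-\tau_y+s)\,1\{X(s)\le a\}\,ds.
$$
By (1), $f(v;x,a)=E_cf(v-\tau_a;x,c)$. Hence $D\le C_0$ for a constant $C_0$ independent of $\varepsilon$. Since $\tau_a\uparrow\tau_y$ as $a\downarrow y$, the same formula and bounded convergence show that
$$
f(v;x,a)\to E_cf(l-\tau_y;x,c)=f(l;x,y)\qquad\text{as } v\to l,\ a\downarrow y.
$$
Also, the ratio of the integrands of $J$ and $V$ has the form $2w(v)/(\sigma S')^2(\xi)$ with $l-\tau_y\le v\le l$ and $y\le\xi\le a$. This ratio tends to $\theta^2$ as $v\to l$ and $\xi\to y$.

Given $\eta\in(0,1)$, put $\theta_\pm=\max(\theta\pm\eta,0)$. By these two limits we can choose $0<\delta<\min(l,c-y)$ so that, whenever $\varepsilon\le\delta$ and $\tau_y\le\delta$,
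$$
|D-1|\le\eta,\qquad \theta_-^2V(\tau_y)\le J\le\theta_+^2V(\tau_y).
$$
Apply Lemma 5 with $k=\theta_\pm\sqrt n$, and use $D\le C_0$ and (2) on the event $\{\tau_y>\delta\}$. For all $n$ and all $\varepsilon\le\delta$ we obtain
$$
(1-\eta)\operatorname{sech}\big(\theta_+\sqrt n\,S(a)\big)-C_1\varepsilon\ \le\ L_n(\varepsilon)\ \le\ (1+\eta)\operatorname{sech}\big(\theta_-\sqrt n\,S(a)\big)+C_1\varepsilon, \tag{11}
$$
where $C_1$ does not depend on $n$ or $\varepsilon$.

Since $S(y+\varepsilon)\sim\varepsilon$, the first assertion follows by taking $\varepsilon=z/\sqrt n$ and letting $n\to\infty$ and then $\eta\downarrow0$. For the second, fix $\eta<\min(\theta,1)$. The ratio $S(y+\varepsilon)/\varepsilon$ is bounded away from zero on $(0,\delta]$, so (11) gives (10) for $\varepsilon\le\delta$. For larger $\varepsilon$, (10) holds as soon as $C\ge1/\delta$. ∎

**Proof of Theorem 4:** Write $P$ and $E$ for probability and expectation under $P_{x_0,x_1,y,t}$. For now assume only that $h$ is continuous at $t$, and put $\theta=\sqrt{2h(t)}/\sigma(y)$. Conditioning on the path gives
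$$
P(\Delta_n>\varepsilon)=E(1-H)^n,\qquad H=\int_0^1h(s)\,1\{X(s)\le y+\varepsilon\}\,ds\in[0,1].
$$
Using $e^H\ge1+H$ and $u^2e^{-u}\le1$ for $u\ge0$, we have
$$
e^{-nH}\ge(1-H)^n\ge e^{-nH}(1-H^2)^n\ge e^{-nH}(1-nH^2)\ge e^{-nH}-\frac1n.
$$
The two sides of the path are independent, so $Ee^{-nH}=L_n^-(\varepsilon)L_n^+(\varepsilon)$. Here $L_n^-$ and $L_n^+$ are the functions of Lemma 6 for $(x,l,w)=(x_0,t,h)$ and $(x_1,1-t,h(1-\cdot))$, and both have the same $\theta$. Therefore
$$
P(\sqrt n\,\Delta_n>z)\to\operatorname{sech}^2(\theta z)=1-\tanh^2(\theta z) \tag{12}
$$
for $z>0$, and by monotonicity also for $z=0$. When $h(t)>0$, this is (7). If $h$ is continuous almost everywhere, then it is almost surely continuous at $T$, because $T$ has a density. So (9) follows from (12), Theorem 3 and bounded convergence.

It remains to prove (8), where $\theta>0$. Multiply the bounds (10) for the two sides. For $0<z\le n^{1/8}$ this gives
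$$
P(\sqrt n\,\Delta_n>z)\le C_2\Big(e^{-2\kappa z}+\frac{z^2}{n}\Big)\le C_3\,z^{-6}, \tag{13}
$$
with constants independent of $n$ and $z$. By (12) and dominated convergence, with dominating function $\min(1,C_3z^{-6})$,
$$
E\min\big(\sqrt n\,\Delta_n,\ n^{1/8}\big)=\int_0^{n^{1/8}}P(\sqrt n\,\Delta_n>z)\,dz\to\int_0^\infty\operatorname{sech}^2(\theta z)\,dz=\frac1\theta.
$$
Finally, $\Delta_n\le R=\max_{s\le1}X(s)-y$, and $ER^4<\infty$ by Lemma 2. Hölder's inequality and (13) at $z=n^{1/8}$ give
$$
E\big[\sqrt n\,\Delta_n;\ \sqrt n\,\Delta_n>n^{1/8}\big]\le\sqrt n\,(ER^4)^{1/4}\big(C_3n^{-3/4}\big)^{3/4}=O(n^{-1/16}).
$$
Thus $\sqrt n\,E\Delta_n\to1/\theta$, which is (8). ∎

We note in closing that (7) and (8) place no condition on $h$ away from $t$. The density may vanish elsewhere or be unbounded, as is the Beta$(2/3,2/3)$ density discussed for Brownian motion in [1].
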